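# How Much Can Greedy Sampling of Graph Signals Lose to Random Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy minimization of the mean-square error (MSE) is a standard way to choose where to sample a graph signal. Its guarantees, however, deteriorate as the signal-to-noise ratio (SNR) grows, and they do not say whether it is even as good as picking nodes at random. This work answers that question for white bandlimited signals in white noise. First, on every graph, at every SNR, and for every number of samples, greedy sampling is at least as accurate as uniform sampling is on average with six times the noise power. The factor becomes eight if the band contains more than half of the frequencies. Second, there are graphs on which the greedy MSE exceeds that of uniform sampling by a factor arbitrarily close to $3+2\sqrt2\approx5.83$. The analysis also shows that forward greedy selection of rows from a matrix with orthonormal columns meets the volume sampling bound up to an absolute constant. The previous analysis lost a factor of the order of the number of columns.

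## I. Introduction

A bandlimited graph signal can be estimated from noisy values at a few nodes, with an accuracy that depends on which nodes are observed. Two common choices are to draw the nodes at random [2] and to add them one at a time so as to reduce the MSE as much as possible [1], [3]. The second requires the graph Fourier basis and more computation. In simulations, it is also markedly more accurate [1].

Chamon and Ribeiro [1] explained the success of greedy sampling by showing that the MSE is approximately supermodular. Related guarantees for experimental design appear in [4], [5]. These results concern the reduction of the MSE and become vacuous as the noise vanishes. Mussmann [6] bounded the ratio between the greedy and optimal MSEs themselves. His bound is linear in the SNR, and he showed that this dependence is necessary for general design problems.

For least squares interpolation, the best bounds come from numerical linear algebra. If $V$ is $n\times d$ with orthonormal columns, volume sampling and greedy *removal* find a set $\mathcal S$ of $k\ge d$ rows with

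$$\|V_{\mathcal S}^\dagger\|_F^2\le \frac{d(n-d+1)}{k-d+1},\tag{1}$$

in expectation in the first case [7]. Osinsky [8] proved that greedy *addition* attains (1) when $k=d$. For $k>d$, the bound of Kozyrev and Osinsky [9, Sec. 5] for greedy addition exceeds (1) by a factor of roughly $d$ when $d\ll k\ll n$.

In this work, we ask whether greedy sampling can be worse than uniform sampling on the same graph and, if so, by how much. After fixing the model (Section II), we prove an upper bound on the greedy MSE that does not depend on the graph (Section III). For bands with at most half of the frequencies, it limits the loss to a factor of $6$ and replaces the factor $d$ of [9] by $6$. We then construct graphs on which the loss approaches $3+2\sqrt2$ (Section IV). The worst-case loss for such bands is thus between $7.65$ and $7.79$ dB.

**Notation.** Calligraphic letters denote sets, and $V_{\mathcal S}$ consists of the rows of $V$ indexed by $\mathcal S$. The conjugate transpose and pseudoinverse are $V^H$ and $V^\dagger$, the all-ones vector is $\mathbf 1$, and $e_r$ is a coordinate vector. We write $k\wedge d$ and $k\vee d$ for the minimum and maximum.

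## II. Greedy and Uniform Sampling of Graph Signals

### A. Interpolation model

Consider a graph with $n$ nodes and a band of $d$ frequencies, $1\le d<n$. Let $V\in\mathbb C^{n\times d}$ contain the corresponding orthonormal eigenvectors, and let $v_i^H$ be its rows, so that $\sum_i v_iv_i^H=I$. The signal is $V\bar x$, where $\bar x$ has zero mean and identity covariance. It is observed on a set $\mathcal S$ in independent white noise of variance $t>0$. This is the homoscedastic model of [1], with SNR $1/t$.

By [1, Prop. 1], the optimal linear interpolator has error

$$\mathrm{MSE}_t(\mathcal S)=\operatorname{Tr}K(\mathcal S),\qquad K(\mathcal S)=\big(I+t^{-1}R(\mathcal S)\big)^{-1},\qquad R(\mathcal S)=\sum_{i\in\mathcal S}v_iv_i^H .$$

In particular, $\mathrm{MSE}_{Ct}\le C\,\mathrm{MSE}_t$ for $C\ge1$. By the Sherman–Morrison formula, adding node $i$ reduces the MSE by

$$\frac{v_i^HK^2v_i}{t+v_i^HKv_i}.\tag{2}$$

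### B. Two sampling schemes and a benchmark

*Greedy sampling* starts from $\mathcal G_0=\emptyset$ and forms $\mathcal G_{j+1}$ by adding an unsampled node that maximizes (2). Ties are broken arbitrarily. *Uniform sampling* draws $\mathcal U_k$ uniformly among the sets of $k$ nodes.

We compare the two through an explicit quantity. For $1\le k\le n$, the function

$$\theta_k(F)=\frac{\big((k\wedge d)-F\big)\big((k\vee d)+1-F\big)}{F\,(n+1-F)}$$

decreases strictly from $\infty$ to $0$ on $(0,k\wedge d]$. Define

$$\Phi_t(k)=d-\theta_k^{-1}(t).$$

**Lemma 1.** *On every graph, $\mathbb E\,\mathrm{MSE}_t(\mathcal U_k)\ge\Phi_t(k)$.*

This lemma is only a tool here. In large systems, $\Phi$ is the error given by the MANOVA law, the benchmark for random subframes studied in [10]. The proof (Appendix A) is the leave-one-out computation familiar from multiuser detection [11], with Jensen's inequality in place of concentration.

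## III. A Universal Bound on the Greedy MSE

Throughout, $C=6$ if $d\le n/2$ and $C=8$ otherwise.

**Theorem 1.** *For every graph, every band, every $t>0$, and every $1\le k\le n$,*

$$\mathrm{MSE}_t(\mathcal G_k)\ \le\ \Phi_{Ct}(k)\ \le\ \mathbb E\,\mathrm{MSE}_{Ct}(\mathcal U_k)\ \le\ C\,\mathbb E\,\mathrm{MSE}_t(\mathcal U_k).$$

Only the first inequality remains to be proved. It complements the universal lower bound of [1, Thm. 1]. Together, they give a comparison with the optimal set in which the SNR does not appear.

**Corollary 1.** *For $k\ge d$,*

$$\mathrm{MSE}_t(\mathcal G_k)\le d\left(1+\frac{k-d+1}{Ct\,(n-d+1)}\right)^{-1}.$$

*If moreover $\|v_i\|^2\le\nu d/n$ for all $i$, then*

$$\mathrm{MSE}_t(\mathcal G_k)\le \frac{C\nu k}{k-d+1}\,\min_{|\mathcal S|=k}\mathrm{MSE}_t(\mathcal S).$$

*Proof.* Let $F=d-\mathrm{MSE}_t(\mathcal G_k)$. Theorem 1 gives
$$\frac{d-F}{F}\le Ct\,\frac{n+1-F}{k+1-F}\le Ct\,\frac{n-d+1}{k-d+1},$$
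which is the first claim. For the second, divide by the bound $\mathrm{MSE}_t(\mathcal S)\ge d/(1+\nu k/(tn))$ of [1, Thm. 1]. ∎

**Remark 1.** For fixed $t$ and large $d$, no sampling scheme has a graph-independent guarantee appreciably below $\Phi_t$. Indeed, let $d\le n-2$ and let the band be a uniformly random real subspace of $\mathbf 1^\perp$. Every such subspace is a band of a graph, by (10) below. Permutation invariance and Lemma 1 show that each fixed nonempty $\mathcal S$ has mean error at least $\Phi_t(|\mathcal S|)$. This error is $\sqrt{d/t}$-Lipschitz in $V$ for the Frobenius norm. A $1$-Lipschitz function on $SO(n-1)$ falls $x$ below its mean with probability at most $e^{-(n-3)x^2/24}$ [12, Thm. 5.17]. A union bound thus gives a graph on which all sets have error at least $\Phi_t(|\mathcal S|)-O(\sqrt{d/t})$, whereas $\Phi_t\ge td/(1+t)$. In this regime, greedy sampling is minimax optimal up to a factor $C$ in noise power.

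### A. The spectrum left by the first samples

Let $M_j=\mathrm{MSE}_t(\mathcal G_j)$, $F_j=d-M_j$, and $c=t(n-d)$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $K(\mathcal G_j)$. The matrix $K(I-R)=(1+t)K-tI$ has eigenvalues

$$y_i=(1+t)\mu_i-t\in[0,\mu_i],\qquad Y_j:=\sum_iy_i=M_j-tF_j .$$

The largest of several ratios is at least the sum of their numerators over the sum of their denominators. Applying this to (2) over the unsampled nodes gives

$$M_j-M_{j+1}\ \ge\ \frac{\sum_i\mu_iy_i}{t(n-j)+Y_j}.\tag{3}$$

This bound is weak when the error is spread evenly over many eigenvalues. The main idea is that the first $d$ greedy steps rule this out: at all later times, a large error must be concentrated in a few directions. We begin with a finite-SNR version of Osinsky's induction [8].

**Lemma 2.** *For $0\le j\le d$,*

$$(d+1-j)(j-F_j)\le t(n+1-j)F_j.\tag{4}$$

*At every time $j\ge d$,*

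$$\sum_{i>u}y_i\le c\,\frac{d-u}{u+1}\qquad\text{for all }u=0,\dots,d.\tag{5}$$

*Proof.* Let $j\le d$ and $u=d-j$. Since $R(\mathcal G_j)$ has rank at most $j$, we have $\mu_i=y_i=1$ for $i\le u$. Put
$$X_j=\sum_{i>u}y_i=j-(1+t)F_j .$$
The numerator in (3) is at least $u$, and the denominator equals $c+(1+t)u+X_j$. Hence, for $j<d$,
$$X_{j+1}-X_j=1-(1+t)(M_j-M_{j+1})\le\frac{c+X_j}{c+(1+t)u}.$$
It follows that $W_j=[c+(1+t)(d-j+1)]X_j$ satisfies $W_{j+1}\le W_j+c$. As $W_0=0$, we get $W_j\le cj$, which rearranges to
$$(d-j+1)X_j\le cF_j .$$
Since $j-F_j=X_j+tF_j$, this proves (4). Since $F_j\le j$, it also gives $X_{d-u}\le c(d-u)/(u+1)$. Each ordered eigenvalue $y_i$ is nonincreasing as samples are added, so (5) follows. ∎

The next lemma uses all of the inequalities (5) at once. It is the source of the constant $6$.

**Lemma 3.** *Let $c>0$ and let $y_1\ge\dots\ge y_d\ge0$ satisfy (5). Suppose that $\mu_i=\beta(y_i+\tau/d)\ge y_i$ for some $0<\beta\le1$ and $\tau\ge0$. Put $Y=\sum y_i$ and $M=\sum\mu_i$, and take $C=6$ if $\tau\le c$ and $C=8$ otherwise. If $Y\ge(1-1/C)M$, then*

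$$Ccd\sum_i\mu_iy_i\ \ge\ (Y+c)M^2.\tag{6}$$

*Proof.* Suppose first that $Y\le c$. Chebyshev's sum inequality gives $d\sum\mu_iy_i\ge MY$. The left side of (6) is then at least $(C-1)cM^2\ge(Y+c)M^2$.

Now let $Y>c$ and define $T(z)=\sum_i\min(y_i,z)$. Then $T(z)\le dz$ and, by (5),
$$T(z)\le uz+c\,\frac{d+1}{u+1}-c,\qquad u=0,\dots,d .$$
For $z\ge c/d$, write $r=\sqrt{cd/z}$ as $u+\rho$, with $u\in\{0,\dots,d-1\}$ and $\rho\in[0,1]$. Average the bounds for $u$ and $u+1$ with weights $1-\rho$ and $\rho$ to get
$$T(z)\le rz+\frac{c(d+1)(u+2-\rho)}{(u+1)(u+2)}-c\le rz+\frac{cd}{r}-c=2\sqrt{cdz}-c .$$
The second step uses $r(u+2-\rho)\le(u+1)^2$ and $\frac{u+1}{u+2}\le\frac d{d+1}$.

We have $\sum y_i^2=2\int_0^\infty(Y-T(z))\,dz$, with a nonnegative integrand. Stopping the integral at $z_1=(Y+c)^2/(4cd)\ge c/d$ yields

$$\sum_iy_i^2\ge2\int_0^{c/d}(Y-dz)\,\mathrm dz+2\int_{c/d}^{z_1}\big(Y+c-2\sqrt{cdz}\big)\,\mathrm dz=\frac{(Y+c)^3-2c^3}{6cd}.\tag{7}$$

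Next, for $0\le x\le c$,

$$(Y+c)^3-2c^3+6cxY\ge(Y+c)(Y+x)^2.\tag{8}$$

Indeed, $Y>c$ gives (8) at $x=0$ and at $x=c$. The left side is affine in $x$ and the right side is convex, so it holds in between.

If $\tau\le c$, then (7) and (8) with $x=\tau$ give
$$6cd\sum\mu_iy_i\ge\beta(Y+c)(Y+\tau)^2\ge(Y+c)M^2 .$$
Otherwise, use $\mu_i\ge y_i$, (7), (8) with $x=0$, and $Y\ge\frac78M$ to get
$$8cd\sum\mu_iy_i\ge\tfrac43(Y+c)Y^2\ge\tfrac{49}{48}(Y+c)M^2 .\qquad∎$$

### B. Proof of Theorem 1

We must show that $\theta_k(F_k)\le Ct$.

*The case $k\le d$.* Write $F=F_k$ and $h=d+1-F$. For any integer $j$ with $F\le j\le k$, (4) and $F_j\le F$ give
$$(d+1-j)(j-F)\le tF(n+1-F).$$
It suffices to choose $j$ so that the left side is at least $h(k-F)/6$. If $d+1-k\ge h/6$, take $j=k$. Otherwise $h>6$ and $k-F>5h/6$, so some integer $j\le k$ has $j-F\in[h/3,2h/3]$. For this $j$, the left side is at least $2h^2/9\ge h(k-F)/6$.

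*The case $k>d$.* We use induction from $j$ to $j+1$, for $d\le j<n$. If $M_j\le CtF_j$, then
$$\theta_{j+1}(F_{j+1})\le M_{j+1}/F_{j+1}\le M_j/F_j\le Ct .$$
Otherwise $Y_j>(1-1/C)M_j$. Apply Lemma 3 with $\beta=1/(1+t)$ and $\tau=td$, noting that $\tau\le c$ exactly when $d\le n/2$. Since $t(n-j)\le c$, (3) gives

$$M_j-M_{j+1}\ge\frac{M_j^2}{Ccd},\qquad\text{and hence}\qquad\frac1{M_{j+1}}-\frac1{M_j}\ge\frac1{Ccd}.\tag{9}$$

The hypothesis $\theta_j(F_j)\le Ct$ is equivalent to $\psi(M_j)\ge j+1-d$, where
$$\psi(M)=\frac{Ctd(n+1-d)}{M}+Ct(2d-n-1)-(1+Ct)M .$$
By (9), $\psi(M_{j+1})\ge\psi(M_j)+1$. This completes the induction. ∎

### C. Least squares interpolation

The procedure of [8], [9] adds at each step the row that minimizes $\|V_{\mathcal S}^\dagger\|_F$. During the first $d$ steps, it considers only rows that increase the rank.

**Corollary 2.** *After $k\ge d$ steps, this procedure satisfies*
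$$\|V_{\mathcal S}^\dagger\|_F^2\le C\,\frac{d(n-d+1)}{k-d+1}.$$

*Proof.* Let $M_j$ now be the value of $\|V_{\mathcal S}^\dagger\|_F^2$ after $j$ steps. By [8, Eq. (27)], $M_j\le j(n-j+1)/(d-j+1)$ for $j\le d$. For $j\ge d$, let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $R^{-1}$ and put $y_i=\mu_i-1$. Eigenvalue monotonicity gives $\sum_{i>u}\mu_i\le M_{d-u}$, so (5) holds with $c=n-d$. The averaging behind (3) gives $M_j-M_{j+1}\ge\sum\mu_iy_i/(c+Y_j)$, where $Y_j=M_j-d$.

If $M_k\le Cd$, the claim holds. Otherwise Lemma 3 applies for all $d\le j<k$, with $\beta=1$ and $\tau=d$, and yields (9). Sum (9) and use $M_d\le d(n-d+1)$. ∎

## IV. Near-Tightness of the Bound

### A. Graphs on which greedy sampling loses

The constant in Theorem 1 cannot be lowered by more than $3\%$ when $d\le n/2$.

**Theorem 2.** *For every $C_0<3+2\sqrt2$, there are a graph with positive edge weights, a band consisting of its $d\le n/2$ lowest nonzero Laplacian frequencies, a noise variance $t$, and a budget $k$ such that, however ties are broken,*
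$$\mathrm{MSE}_t(\mathcal G_k)>C_0\,\mathbb E\,\mathrm{MSE}_t(\mathcal U_k).$$

Almost all nodes in the construction correspond to sign vectors. The few others are decoys, each of which is the best available choice when its turn comes. Sign vectors are also set against coordinate vectors in [6]. Here, the decoys must keep winning well past the first $d$ samples, while remaining unattractive before their turn. We achieve this with suppressor variables, in the sense of regression [13].

For $\Sigma\succ0$, call $w^T\Sigma^2w/(1+w^T\Sigma w)$ the *gain of $w$ at $\Sigma$*. The following lemma is proved in Appendix B.

**Lemma 4.** *For every $C_0<3+2\sqrt2$, there are integers $D,s\ge1$, a number $\lambda>0$, and vectors $w_1,\dots,w_m\in\mathbb R^D$, where $m=D+s$, with the following properties. Let $\Sigma_j=(\lambda^{-1}I+\sum_{i\le j}w_iw_i^T)^{-1}$, and let $g_j$ be the gain of $w_j$ at $\Sigma_{j-1}$. Then:*

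1. *$g_1>\dots>g_m$.*
2. *At $\Sigma_{j-1}$, every $w_i$ with $i>j$ and every $\xi\in\{\pm1\}^D$ has gain less than $g_j$. At $\Sigma_m$, every such $\xi$ has gain less than $g_m$.*
3. *$\operatorname{Tr}\Sigma_m>C_0D/s$.*

*Proof of Theorem 2.* Take $L$ orthogonal copies of $\mathbb R^D$, and set $d=LD$ and $k=Lm$. The *decoys* are the vectors $w_j$ in each copy. The *fillers* are the vectors $\xi/\sqrt L$ with $\xi\in\{\pm1\}^d$.

Starting from $\lambda I$, repeated maximization of the gain selects the $L$ copies of $w_1$, then those of $w_2$, and so on. Indeed, during round $j$ the covariance is block diagonal, with blocks $\Sigma^{(\ell)}\in\{\Sigma_{j-1},\Sigma_j\}$. The unused copies of $w_j$ have gain $g_j$, and all other unused decoys have smaller gain. A filler has gain
$$\frac{\sum_\ell\xi_\ell^T(\Sigma^{(\ell)})^2\xi_\ell}{\sum_\ell\big(1+\xi_\ell^T\Sigma^{(\ell)}\xi_\ell\big)}<g_j .$$

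Let the rows of $A\in\mathbb R^{n\times d}$ list each decoy once and all fillers equally often. Let $n\to\infty$ with $L$ fixed. Then $A^TA=(n/L)I+O(1)$ and $A^T\mathbf 1=O(1)$. Subtract the column means from $A$ to obtain $\tilde A$, and set
$$V=\tilde A(\tilde A^T\tilde A)^{-1/2},\qquad t=L/(n\lambda).$$
The columns of $V$ are orthonormal and orthogonal to $\mathbf 1$. Therefore

$$I-\tfrac1n\mathbf 1\mathbf 1^T-\tfrac1{2n}VV^T\tag{10}$$

has zero row sums and negative off-diagonal entries. It is a graph Laplacian, and $V$ spans its $d$ lowest nonzero frequencies.

The rows of $\sqrt{n/L}\,V$ differ from those of $A$ by $o(1)$, uniformly. The strict comparisons above thus persist for large $n$. Hence $\mathcal G_k$ is the set of decoys, and
$$\lambda\,\mathrm{MSE}_t(\mathcal G_k)\to L\operatorname{Tr}\Sigma_m .$$
A uniform sample, in contrast, converges in law to $k$ independent fillers. Thus
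$$\lambda\,\mathbb E\,\mathrm{MSE}_t(\mathcal U_k)\to\mathbb E\operatorname{Tr}\big(\lambda^{-1}I+L^{-1}\Xi^T\Xi\big)^{-1},\tag{11}$$
where $\Xi$ is a $k\times d$ matrix of independent signs.

As $L\to\infty$, the spectral distribution of $\Xi^T\Xi/k$ converges to the Marchenko–Pastur law with ratio $D/m<1$ [14]. Under that law, $1/x$ has mean $m/s$. The function $(\lambda^{-1}+mx)^{-1}$ is bounded, continuous, and at most $1/(mx)$. The right side of (11) is therefore at most $L(D/s+o(1))$. By property 3, it suffices to take $L$ large and then $n$ large. ∎

### B. Removing the loss

The loss can be avoided by running the early greedy steps at an inflated noise level. The argument is an instance of the barrier method of Batson, Spielman, and Srivastava [15]. Unweighted versions for extreme eigenvalues appear in [16], [17].

**Proposition 1.** *Let $2\le k<n$, and define*
$$1+t_j=\frac{(d+\zeta)(n-j+\zeta)}{\zeta(n+\zeta)},$$
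*with $\zeta>0$ chosen so that $t_k=t$. Select the $j$-th node greedily for $\mathrm{MSE}_{t_j}$. The resulting set $\mathcal S_k$ satisfies $\mathrm{MSE}_t(\mathcal S_k)\le\mathbb E\,\mathrm{MSE}_t(\mathcal U_{k-1})$.*

*Proof.* Such a $\zeta$ exists by continuity, and $t_j\ge t$ for $j\le k$. Put $Z_x(\mathcal S)=\operatorname{Tr}[(I-R)(xI+R)^{-1}]$. We show that $Z_{t_j}(\mathcal S_j)\le\zeta$. Equality holds for $j=0$.

Let $p=n-j$. The matrix $I-R(\mathcal S_j)$ has rank at most $p$. List its nonzero eigenvalues, padded with zeros, as $\beta_1,\dots,\beta_p$. Put $z_i=\beta_i/(1+t_{j+1}-\beta_i)$ and $Z=\sum z_i=Z_{t_{j+1}}(\mathcal S_j)$. Since $(1+t_j)/(1+t_{j+1})=(p+\zeta)/(p+\zeta-1)$,
$$\sum_i\frac{1+z_i}{p+\zeta+z_i}=\frac{p+Z_{t_j}(\mathcal S_j)}{p+\zeta}\le1 .$$
Cauchy–Schwarz then gives $(p+Z)^2\le(p+\zeta)(p+Z)+\sum z_i(1+z_i)$. By (3) at noise $t_{j+1}$, the next node lowers $Z$ by at least $\sum z_i(1+z_i)/(p+Z)\ge Z-\zeta$. This completes the induction.

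At $j=k$, we obtain $\mathrm{MSE}_t(\mathcal S_k)\le d-F$, where $F=(d-t\zeta)/(1+t)=\zeta k/(n-k+\zeta)$. This value satisfies $(d-F)(k-F)=tF(n-F)$. Hence either $F>k-1$ or $\theta_{k-1}(F)\le t$. In both cases $d-F\le\Phi_t(k-1)$, and Lemma 1 applies. ∎

## V. Conclusion

Greedy sampling can be less accurate than sampling at random, but only by an absolute constant. For bands with at most half of the frequencies, this constant lies in $[3+2\sqrt2,\,6]$, whether the loss is measured in MSE or in noise power. We have not determined its exact value. The upper bound makes no use of supermodularity. It rests on the fact that each early greedy step constrains the spectrum of every later error covariance. Colored priors, unequal noise variances, and comparisons with nonuniform random sampling are not covered by these results.

## Appendix A: Proof of Lemma 1

Let $\bar F_j=d-\mathbb E\,\mathrm{MSE}_t(\mathcal U_j)$, and put $q_i(\mathcal S)=v_i^HK(\mathcal S)v_i/t$. From $I-K=KR/t$ and the Sherman–Morrison formula,
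$$d-\operatorname{Tr}K(\mathcal S)=\sum_{i\in\mathcal S}\frac{q_i(\mathcal S\setminus i)}{1+q_i(\mathcal S\setminus i)},\qquad\sum_{i\notin\mathcal S}q_i(\mathcal S)=\frac{\operatorname{Tr}K(\mathcal S)}{t}-\big(d-\operatorname{Tr}K(\mathcal S)\big).$$
Let $j<n$ and let $i$ be uniform outside $\mathcal U_j$. Jensen's inequality gives
$$j+1-\bar F_{j+1}=(j+1)\,\mathbb E\frac1{1+q_i(\mathcal U_j)}\ge\frac{(j+1)(n-j)}{n-j-\bar F_j+(d-\bar F_j)/t}.$$
Write $F=\bar F_k$. If $d\le k<n$, take $j=k$ and use $\bar F_{k+1}\ge F$ to get
$$(k+1-F)(d-F)\ge tF(n+1-F).$$
If $k<d$, take $j=k-1$. Since (2) is at most $1/(1+t)$, we have $\bar F_{k-1}\ge F-1/(1+t)$, and so
$$(k-F)(d+1-F)\ge tF(n+1-F).$$
If $k=n$, then $F=d/(1+t)$. In all three cases, $\theta_k(F)\ge t$. ∎

## Appendix B: Proof of Lemma 4

We first design the posterior variances and then find vectors that produce them. Let $b_r=1/(r(r+1))$ for $r\ge1$.

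**Lemma 5.** *For every $C_0<3+2\sqrt2$, there are indices $r_1,\dots,r_s$ and numbers $\delta_1>\dots>\delta_{s+1}>0$ such that the sequences $a^{(0)}=b$ and $a^{(i)}=a^{(i-1)}-\delta_ie_{r_i}$ have positive entries and satisfy*

$$\|a^{(i)}\|_2^2<\delta_{i+1}\|a^{(i)}\|_1\quad(0\le i\le s),\qquad s\|a^{(s)}\|_1>C_0.\tag{12}$$

*Proof.* Fix a transcendental $\kappa\in(1/4,1/2)$, and put $p=1/(1-\sqrt\kappa)>2$. Starting from $b$, repeatedly multiply the largest entry by $\kappa$. The successive maxima $h_1>h_2>\cdots$ enumerate the distinct numbers $\kappa^jb_r$, $j\ge0$. Of these, $ph^{-1/2}+O(\log(1/h))$ are at least $h$, so $h_i\sim p^2/i^2$.

When the maximum is $h=h_i$, the current sequence $a$ satisfies
$$\|a\|_1=(1-\kappa)\sum_{l\ge i}h_l\sim(1-\kappa)p\,h^{1/2},\qquad\|a\|_2^2=(1-\kappa^2)\sum_{l\ge i}h_l^2\sim\tfrac13(1-\kappa^2)p\,h^{3/2}.$$
The next decrement is $(1-\kappa)h$, and

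$$\sum_ra_r\big((1-\kappa)h-a_r\big)\sim\tfrac{2p}3(1-\kappa)(1-2\kappa)h^{3/2}.\tag{13}$$

As $2p/3>1$, we can choose $r_0$ so that the left side exceeds $(1-\kappa)(1-2\kappa)h^{3/2}$ whenever $h\le b_{r_0+1}$.

Now modify the process: set entries $1,\dots,r_0$ to zero in that order, and then follow the same rule. The decrements are still strictly decreasing. Each of the first $r_0$ decrements equals the largest entry, so the first inequality in (12) holds for those moves.

Afterwards, when the maximum is $h$, the sequence is that of the original process with $r_0\le h^{-1/2}$ entries erased. Each erased entry lies in $(\kappa h,h]$, and so contributes at most $(1-\kappa)(1-2\kappa)h^2$ to (13). The sum therefore stays positive, which is again the first inequality in (12).

The modification changes the number of moves needed to reach maximum $h$ by $O(r_0\log(1/h))$. Hence, as $s\to\infty$,
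$$s\|a^{(s)}\|_1\to(1-\kappa)p^2=\frac{1+\sqrt\kappa}{1-\sqrt\kappa}.$$
This tends to $3+2\sqrt2$ as $\kappa\uparrow1/2$. Fix $\kappa$ and $s$ accordingly. Finally, decrease $\delta_1,\dots,\delta_{r_0}$ slightly. This makes all entries positive and preserves the finitely many strict inequalities. ∎

**Construction.** View $\Sigma_j$ as the posterior covariance of $x\sim\mathcal N(0,\lambda I)$ after observing $w_1^Tx,\dots,w_j^Tx$ in independent unit Gaussian noise. Use $N\ge\max_ir_i$ main coordinates $e_r$, and $s$ blocks of $B\ge2$ auxiliary coordinates $e_{i,l}$, so that $D=N+sB$. The parameters $B,N,\lambda,\Gamma$ are taken large, in that order. Define
$$\Gamma_i=\Gamma B^{-i},\qquad f_i=\Gamma_i\sum_{l=1}^Be_{i,l},\qquad\sigma=\frac{B^2}{B+1},$$
$$\beta_r=b_r-\Big(1+\frac1\sigma\Big)\sum_{i:\,r_i=r}\delta_i,\qquad\eta_i=\Big(\frac{(1+\sigma)\delta_i}{\sigma^2\beta_{r_i}}\Big)^{1/2}.$$
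Since $a^{(s)}$ is positive, a large $B$ gives $\beta_r>0$ and $\sum_i\eta_i^2\le1$. The vectors $w_1,\dots,w_m$ are, in order:

- *Phase I:* $\Gamma_i(Bb_l)^{-1/2}e_{i,l}$, for $i=1,\dots,s$ and, within each block, $l=B,\dots,1$.
- *Phase II:* $(N\beta_r)^{-1/2}e_r+\sum_{i:\,r_i=r}\eta_if_i$, for $r=N,\dots,1$.
- *Phase III:* $f_1,\dots,f_s$.

Call $\lambda$ minus the gain the *deficit*. At a diagonal covariance $\Sigma$, the deficit of $w$ is

$$\lambda\,\frac{1+\sum_qw_q^2\Sigma_{qq}(1-\Sigma_{qq}/\lambda)}{1+\sum_qw_q^2\Sigma_{qq}}.\tag{14}$$

**Phase I.** The covariance is diagonal throughout. Fix $\lambda$, let $\Gamma\to\infty$, and suppose that $(i,l)$ is next. Its deficit is the resulting variance of that coordinate, which is asymptotic to $\chi=Bb_l/\Gamma_i^2$. These values increase strictly along Phase I, including between blocks, because $b_1<B^2b_B$. So the next vector beats all later vectors of this phase.

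By (14), it also beats any other candidate $w$ for which
$$\omega(w):=\lim_{\Gamma\to\infty}\Big[\chi\sum_{q\text{ unobserved}}w_q^2-\sum_{q\text{ observed}}w_q^2\Sigma_{qq}\Big]<1 .$$
We have
$$\omega(f_i)=lBb_l-B\sum_{l<l'\le B}b_{l'}=\frac B{B+1}.$$
Moreover, $\omega(f_{i'})<0$ for $i'<i$, and $\omega(f_{i'})\le1/2$ for $i'>i$. For a Phase II vector, $\omega$ is a sum of terms $\eta_{i'}^2\omega(f_{i'})$, and so is less than $1$. For a sign vector, $\omega=0$.

**The limiting model.** After Phase I, let $\Gamma\to\infty$. The auxiliary coordinates have vanishing variance, whereas the variables $z_i=f_i^Tx$ are independent with variances tending to $B\sum_{l\le B}b_l=\sigma$. All later gains thus converge to those of a model with independent $x_r\sim\mathcal N(0,\lambda)$ and $z_i\sim\mathcal N(0,\sigma)$. In this model, only the $x_r$ count toward the error, and a sign vector observes $\sum_{r\le N}\xi_rx_r$.

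After rescaling, the Phase II vector with index $r$ observes $x_r$ plus a disturbance of variance
$$N\beta_r\Big(1+\sigma\sum_{i:\,r_i=r}\eta_i^2\Big)=Nb_r .$$
Observing $f_i$ lowers the variance of $z_i$ from $\sigma$ to $\sigma/(1+\sigma)$. It thereby lowers the disturbance variance for $x_{r_i}$ by exactly $N\delta_i$. Different $x_r$ involve disjoint sets of the $z_i$, so they remain independent. We now let $\lambda\to\infty$ in this model.

**Phase II.** The deficit of the vector with index $r$ tends to $Nb_r$, which increases strictly along the phase. Each $f_i$ has bounded gain, so its deficit diverges. When index $r$ is next, (14) shows that the deficit of a sign vector tends to
$$\frac1r\Big(1+N\sum_{r<r'\le N}b_{r'}\Big)=Nb_r+\frac1{r(N+1)}>Nb_r .$$

**Phase III.** After $i$ steps of this phase, $0\le i\le s$, the variance of $x_r$ tends to $Na_r^{(i)}$. For $i'>i$, the gain of $f_{i'}$ tends to $N\delta_{i'}$, which is largest at $i'=i+1$. Since $N\sum_{r>N}b_r<1$, the gain of a sign vector tends to
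$$\frac{N^2\sum_{r\le N}(a_r^{(i)})^2}{1+N\sum_{r\le N}a_r^{(i)}}\le N\,\frac{\|a^{(i)}\|_2^2}{\|a^{(i)}\|_1}<N\delta_{i+1}.$$

This proves property 2, and property 1 within each phase. Property 1 also holds across phases: the deficits tend to zero in Phase I, tend to positive constants in Phase II, and diverge in Phase III. Finally,
$$\operatorname{Tr}\Sigma_m\to N\|a^{(s)}\|_1-\frac N{N+1}.$$
Since $D=N+sB$, (12) gives property 3 for large $N$. All of the comparisons are strict and finite in number, so they hold for finite $\lambda$ and $\Gamma$. ∎

## References

[1] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," arXiv:1704.01223, 2017.

[2] S. Chen, R. Varma, A. Singh, and J. Kovačević, "Signal recovery on graphs: Fundamental limits of sampling strategies," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[3] M. Tsitsvero, S. Barbarossa, and P. Di Lorenzo, "Signals on graphs: Uncertainty principle and sampling," *IEEE Trans. Signal Process.*, 2016.

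[4] L. F. O. Chamon and A. Ribeiro, "Approximate supermodularity bounds for experimental design," arXiv:1711.01501, 2017.

[5] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek, "Guarantees for greedy maximization of non-submodular functions with applications," in *Int. Conf. Mach. Learning*, 2017.

[6] S. Mussmann, "The approximation ratio for the risk of myopic Bayesian active learning for linear regression," arXiv:2607.06642, 2026.

[7] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

[8] A. Osinsky, "Close to optimal column approximations with a single SVD," arXiv:2308.09068, 2023.

[9] I. Kozyrev and A. Osinsky, "Subset selection for matrices by volume sampling," arXiv:2610.08576, 2026.

[10] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Natl. Acad. Sci.*, 2017.

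[11] D. Tse and S. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, 1999.

[12] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[13] A. Das and D. Kempe, "Algorithms for subset selection in linear regression," in *ACM Symp. Theory of Computing*, 2008.

[14] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[15] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[16] M. Ravichandran, "Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem," *Int. Math. Res. Not.*, 2020.

[17] I. Kozyrev and A. Osinsky, "Subset selection for matrices in spectral norm," arXiv:2507.20435, 2025.
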